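# Spectral Clustering of Low-Rank Representations with Relative Error from a Near-Optimal Number of Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Online solvers for Low-Rank Representation (LRR) learn a rank-$d$ matrix $X=UV^\top$ from $n$ samples in $\mathbb R^p$ with $O(pd)$ memory. The clusters, however, are read from the graph with weights $|X|+|X|^\top$, which has $n^2$ entries and may have full rank. In this paper, we remove this remaining bottleneck. For arbitrary $U$ and $V$, we prove that a reweighted induced subgraph on $O(d\varepsilon^{-2}\log(d/\varepsilon))$ vertices preserves every normalized Laplacian eigenvalue, however small, up to a factor $1\pm\varepsilon$. The same vertices give a near-optimal spectral embedding of all samples and a $(1\pm\varepsilon)$ spectral approximation of the whole Laplacian. Their number is independent of $n$ and optimal up to logarithmic factors. We also show that two passes with $\mathrm{poly}(d,1/\varepsilon,\log n)$ memory suffice for these guarantees, whereas one pass can require $\Omega(n)$ bits. With more passes and constant $\varepsilon$, the memory is $O(pd)$ up to logarithmic factors.

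## 1 Introduction

Low-Rank Representation [13] is a standard method for clustering data drawn from a union of subspaces. It first expresses the samples in terms of each other through a low-rank matrix $X\in\mathbb R^{n\times n}$. It then applies spectral clustering to the affinity

$$W=|X|+|X|^\top, \tag{1.1}$$

where absolute values are taken entrywise.

Both stages appear to need $n^2$ memory. Shen, Li and Xu [17] addressed the first. Their online algorithm, OLRSC, keeps $O(pd)$ numbers and emits the rows of $U$ and $V$ one sample at a time, with $X=UV^\top$. For spectral clustering, however, they collect all the rows and form $X$. The extended version of their paper points out that this restores the quadratic cost, and suggests a different clustering scheme.

In this paper, we show that the second stage can also be carried out in small memory, on the same graph and with relative error. Relative error matters because clustering depends on the Laplacian eigenvalues near zero. An additive error $\varepsilon$ cannot distinguish a disconnected graph from a weakly connected one, and it says nothing about eigenvectors separated by a gap below $\varepsilon$.

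**Technical Challenges.** The absolute value in (1.1) destroys the low rank, and the degrees may differ by arbitrary factors. More seriously, vertex sampling does not preserve small eigenvalues in general. If two large cliques are joined by a perfect matching, a uniform sample of $o(\sqrt n)$ vertices is disconnected with high probability. An edge survives only when both endpoints are sampled, so its importance must be bounded by a *product* of two vertex scores. We show that the graphs (1.1) always admit such scores, with sum $O(d)$.

We make three contributions.

1. We prove that $O(d\varepsilon^{-2}\log(d/\varepsilon))$ weighted samples, called landmarks, preserve the degrees, the spectrum, the spectral embedding and the Laplacian itself to relative error.
2. We give streaming algorithms that find landmarks without forming the graph.
3. We prove that the number of landmarks is nearly optimal, and that one pass is not enough.

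### 1.1 Related Work

Landmark methods for spectral clustering go back to the Nyström method of [5]. [22] showed that the number of landmarks need not grow with $n$, for additive error and under regularity assumptions on the kernel. [21] proved relative-error bounds for kernel $k$-means, and remarked that no approximation ratio was known for Nyström spectral clustering. [7] ran spectral clustering on a coreset graph. Its multiplicative guarantee concerns the kernel $k$-means objective, which differs from the normalized cut by an additive constant. Hence it does not control small cuts to relative error. Recently, [14] obtained an exact reduction for subspace clustering by using a quadratic affinity, which has an explicit feature map.

Another line of work keeps all vertices and samples edges [18]. The closest result is [1], which sparsifies the graph with weights $|\langle x_i,x_j\rangle|$ in time $n^{1+o(1)}\mathrm{poly}(d)/\varepsilon^2$. Such a sparsifier occupies $\Omega(n)$ memory. We obtain the same kind of spectral guarantee from a summary whose size is independent of $n$, and we allow $U\neq V$.

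We use several known ideas. Lewis weight sampling is from [11, 19, 2], and ridge leverage scores were used for the Nyström method in [15]. Decoupling was applied to random submatrices in [16]. Random projections of a resistance embedding appear in [18], and chains of regularized Laplacians in [8]. Our lower bounds adapt the hypercube construction of [12] and the exponentially spaced points of [6].

## 2 Notations and Problem Setup

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[n]=\{1,\dots,n\}$. The notation $a=(1\pm\varepsilon)b$ means $|a-b|\le\varepsilon b$. Constants in $O(\cdot)$ are absolute.

### 2.1 Affinities

A symmetric matrix $W\in\mathbb R^{n\times n}$ is an *affinity of width $q$* if

$$W=\sum_b|U_bV_b^\top|,$$

where the matrices $U_b$ have $q$ columns in total. Thus (1.1) has width $q=2d$. The *code* of sample $i$ consists of the $i$-th rows $u_i^b,v_i^b$ of the factors. Two codes determine the corresponding entry of $W$.

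Let $w_i=\sum_jW_{ij}$ be the degrees. Samples of degree zero are discarded. Put

$$\Delta=\mathrm{diag}(w),\qquad L=\Delta-W,\qquad P=\Delta^{-1}W,\qquad A=\Delta^{-1/2}W\Delta^{-1/2}.$$

For $f\in\mathbb R^n$, define

$$\mathcal E(f)=f^\top Lf=\tfrac12\sum_{i,j}W_{ij}(f_i-f_j)^2,\qquad \|f\|_w^2=\sum_iw_if_i^2 .$$

The normalized Laplacian eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$ are those of $I-P$. Let $H$ be the span of the eigenvectors of $I-P$ with $\lambda<1/2$.

### 2.2 Landmarks and Coresets

Let $c\in\mathbb R^n_{\ge0}$ have support $S$, the set of landmarks. The *landmark graph* $G$ has vertex set $S$ and weights $c_ic_jW_{ij}$. For all $i,j\in[n]$, set

$$\hat w_i=\sum_jc_jW_{ij},\qquad \hat\Delta=\mathrm{diag}(\hat w),\qquad \hat P_{ij}=c_jW_{ij}/\hat w_i .$$

The energy and norm of $G$ are

$$\mathcal E_G(f)=\tfrac12\sum_{i,j}c_ic_jW_{ij}(f_i-f_j)^2,\qquad\|f\|_G^2=\sum_ic_i\hat w_if_i^2 .$$

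Let $\hat\lambda_1\le\dots\le\hat\lambda_n$ be the eigenvalues of $I-\hat P$. They are the normalized Laplacian eigenvalues of $G$, together with $n-|S|$ copies of $1$. An eigenvector $g$ of $G$ with eigenvalue $\hat\lambda\ne1$ extends to an eigenvector of $I-\hat P$ by the Nyström formula

$$F_i=\frac{1}{(1-\hat\lambda)\hat w_i}\sum_{j\in S}c_jW_{ij}g_j . \tag{2.1}$$

This formula uses only the code of sample $i$ and the landmarks. Let $\mathcal F$ be the span of the extended eigenvectors with $\hat\lambda\le1/4$.

**Definition 2.1.** The weights $c$ form an *$\varepsilon$-coreset* if the following hold.

- **(C1)** $\hat w_i=(1\pm\varepsilon)w_i$ for every $i\in[n]$.
- **(C2)** $\hat\lambda_k=(1\pm\varepsilon)\lambda_k$ for every $k\in[n]$.
- **(C3)** $\mathcal E(F)=(1\pm\varepsilon)\mathcal E_G(F)$ and $\|F\|_w^2=(1\pm\varepsilon)\|F\|_G^2$ for every $F\in\mathcal F$.
- **(C4)** From the weighted landmarks and the $|S|\times|S|$ matrix $W_{S\cdot}\hat\Delta^{-1}W_{\cdot S}$, one can compute a symmetric matrix $M$ such that
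$$(1-\varepsilon)L\preceq\hat\Delta-W_{\cdot S}MW_{S\cdot}\preceq(1+\varepsilon)L .$$

The matrix $W_{S\cdot}\hat\Delta^{-1}W_{\cdot S}$ is a sum over the samples, so one further pass computes it. Property (C4) preserves every cut of the original graph.

### 2.3 Scores and Guides

Positive scores $\sigma_i$ are *admissible* if, for all $i,j\in[n]$ and $f\in H$,

- **(A1)** $W_{ij}\le\sigma_iw_j$,
- **(A2)** $\sum_kW_{ik}(f_i-f_k)^2\le\sigma_i\mathcal E(f)$,
- **(A3)** $W_{ij}(f_i-f_j)^2\le\sigma_i\sigma_j\mathcal E(f)$.

Increasing the scores preserves admissibility. To *sample at rate $K$* means to set $\pi_i=\min(1,K\sigma_i)$ and, independently for each $i$, to take $c_i=1/\pi_i$ with probability $\pi_i$ and $c_i=0$ otherwise.

A matrix $\Phi\in\mathbb R^{n\times r}$ with rows $\phi_i$ is a *$\beta$-guide* if $r\le\beta q$, if $\mathcal E(\Phi z)\le\beta\|z\|^2$ for all $z$, and if every $x\in\mathbb R^n$ can be written as

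$$x=x_0+\Phi z+h,\qquad Lx_0=0,\qquad\|z\|^2+\|h\|_w^2\le\beta\,\mathcal E(x). \tag{2.2}$$

A guide is a rough spectral embedding. Given $c$, let $\Phi_c$ have columns $F/\sqrt{\hat\lambda}$, where $F$ runs over $\|\cdot\|_G$-orthonormal extended eigenvectors with $0<\hat\lambda\le1/4$.

## 3 Algorithm

### 3.1 Sketches

The *sensitivity* of a row $y_i$ of $Y\in\mathbb R^{n\times k}$ is

$$s_i=\sup_{Yx\ne0}\frac{|\langle y_i,x\rangle|}{\|Yx\|_1}.$$

Sensitivities sum to at most $k$, and they can only decrease when rows are added. A *sketch* of $Y$ is a weighted subset of rows $\tilde Y$ with $\frac12\|Yx\|_1\le\|\tilde Yx\|_1\le\|Yx\|_1$ for all $x$. A sketch with $O(k\log^4(nk))$ rows can be maintained for every prefix of a stream (Appendix A). Replacing $Y$ by $\tilde Y$ in the supremum gives an estimate $\hat s(y_i)\in[s_i,2s_i]$, which is the value of a small linear program.

To sketch an affinity, we sketch each $U_b$. From the code of sample $i$ we can then compute $\tilde w_i=\sum_b\|\tilde U_bv_i^b\|_1$ and $\hat a_i=\sum_b\hat s(u_i^b)$. These satisfy

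$$w_i/2\le\tilde w_i\le w_i,\qquad W_{ij}\le\hat a_iw_j,\qquad\sum_i\hat a_i\le2q. \tag{3.1}$$

### 3.2 Scores from Degrees

The first algorithm needs no spectral information.

> **Algorithm 1** Two-pass landmark selection
>
> **Input:** a stream of codes, a rate $K$.
>
> 1. In the first pass, sketch $W$.
> 2. In the second pass, for each sample with $\tilde w_i>0$:
>    - Let $x_i\in\mathbb R^q$ concatenate the $u_i^b$. Add the row $y_i=x_i\otimes x_i/\tilde w_i$ to a second sketch.
>    - Draw $\xi_i$ uniformly from $[0,1]$ and store it with the code.
>    - Delete every stored $j$ with $\xi_j>24K\hat s(y_j)$.
> 3. With the final sketch, put $\sigma_i=12\hat s(y_i)$ and $\pi_i=\min(1,K\sigma_i)$.
>
> **Output:** the stored samples with $\xi_i\le\pi_i$, with weights $c_i=1/\pi_i$.

### 3.3 Scores from a Guide

The scores of Algorithm 1 sum to $O(q^2)$. The following observation reduces this to $O(q)$. For any $f\in\mathbb R^n$, the matrix with entries $W_{ij}(f_i-f_j)^2$ is an affinity of width $3q$, because

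$$\langle u,v\rangle(f_i-f_j)^2=\big\langle u\otimes(1,-2f_i,f_i^2),\;v\otimes(f_j^2,f_j,1)\big\rangle. \tag{3.2}$$

> **Algorithm 2** Refinement
>
> **Input:** a stream of codes, a rate $K$, an $O(1)$-guide $\Phi$ whose rows can be computed from the codes.
>
> 1. Draw $N=O(\log n)$ independent uniform sign vectors $g^\nu\in\{\pm1\}^r$. Define $W^\nu_{ij}=W_{ij}\langle\phi_i-\phi_j,g^\nu\rangle^2$.
> 2. In the first pass, sketch $W$ and every $W^\nu$.
> 3. In the second pass, sample at rate $K$ with scores
> $$\sigma_i=\alpha\Big(\hat a_i+\frac1N\sum_\nu(\hat a_i^\nu+\tilde w_i^\nu)\Big).$$
> Here $\hat a^\nu,\tilde w^\nu$ are the quantities (3.1) for $W^\nu$, and $\alpha$ is a large constant.
>
> **Output:** the sampled codes and their weights.

## 4 Main Results and Proof Sketch

### 4.1 Assumptions

We make no assumption on the codes or their order. In the streaming results, every pass presents the same codes, and $n$ is known up to a polynomial factor. Upper bounds on memory count real numbers. The notation $\tilde O$ hides powers of $\log(nqR/\varepsilon)$, where $R$ is the number of passes.

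### 4.2 Main Theorems

**Theorem 4.1 (Relative-error coresets).** For every $0<\varepsilon\le1/2$, every affinity of width $q$ has an $\varepsilon$-coreset with $O(q\varepsilon^{-2}\log(q/\varepsilon))$ landmarks.

Spectral clustering selects the $k$-dimensional subspace that minimizes the relaxed normalized cut, namely the sum of $\mathcal E$ over a $\|\cdot\|_w$-orthonormal basis. The minimum is $\lambda_1+\dots+\lambda_k$.

**Corollary 4.2 (Spectral embedding).** Let $c$ be an $\varepsilon$-coreset with $\varepsilon\le1/4$, and suppose $\lambda_k\le1/5$. The span of the first $k$ extended eigenvectors has relaxed normalized cut at most $1+O(\varepsilon)$ times the minimum. If $\lambda_{k+1}>\lambda_k$, its principal angles $\Theta$ with the exact eigenspace satisfy

$$\|\sin\Theta\|_F^2\le O(\varepsilon)\,\frac{\lambda_1+\dots+\lambda_k}{\lambda_{k+1}-\lambda_k}.$$

**Theorem 4.3 (Streaming).** With probability at least $0.9$, an $\varepsilon$-coreset can be found in each of the following ways.

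1. In two passes, with $\tilde O(q^2/\varepsilon^2)$ landmarks and stored codes.
2. In four passes, with $\tilde O(q/\varepsilon^2)$ landmarks and $\tilde O(q^2+q/\varepsilon^2)$ stored codes.
3. In $O(\log(2/\lambda_*))$ passes, with $\tilde O(q/\varepsilon^2)$ landmarks and a total memory of $\tilde O(q^2/\varepsilon^2)$ numbers. Here $\lambda_*\le1$ is a given positive lower bound on the smallest positive $\lambda_k$.

In each pass, the work per sample consists of linear algebra and linear programs of total size $\tilde O(\mathrm{poly}(q/\varepsilon))$.

**Theorem 4.4 (Lower bounds).**

1. Let $\varepsilon<1/6$, and let $d$ exceed a sufficiently large multiple of $\log(1/\varepsilon)$. There is a noiseless LRR solution $X$ of rank at most $d$ for which (C2) requires $\Omega\big(d\varepsilon^{-2}/\log^{7/2}(1/\varepsilon)\big)$ landmarks.
2. Any one-pass algorithm that estimates $\lambda_2$ within a factor $2$, with probability $2/3$, on streams of at most $n$ samples needs $\Omega(n)$ bits. This holds for (1.1) with $d=2$ and floating-point codes of $O(\log n)$ bits.

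### 4.3 Proof Outline

We first show that any admissible scores suffice. Let $a_i$ be the sum over $b$ of the Lewis weights of $u_i^b$ in $U_b$ (Appendix A). Then $\sum_ia_i\le q$.

**Proposition 4.5.** There are absolute constants $\varepsilon_0,\alpha_0>0$ with the following property. Let $\sigma$ be admissible, with $\sum_i\sigma_i\le T$ and $T\ge q$. Let $\varepsilon\le\varepsilon_0$ and $\ell\ge\alpha_0\log(T/\varepsilon)$. Assume that either $\sigma_i\ge a_i$ for all $i$, or $\ell\ge\alpha_0\log n$.

Sample at rate $K=\ell/\varepsilon^2$. With probability at least $1-e^{-\ell/2}$, the result is an $O(\varepsilon)$-coreset with at most $2KT$ landmarks, and $\Phi_c$ is an $O(1)$-guide.

Condition (A1) bounds the Frobenius norm of $A$ and leads to an additive approximation of the spectrum. Conditions (A2) and (A3) preserve the energy on $H$. They also bound the error of $\hat P$ on a vector $f\in H$ by $O(\varepsilon)\sqrt{\mathcal E(f)}$. Since this error scales with the energy of $f$ rather than its norm, the additive approximation becomes a relative one. Appendices B.1 and B.2 give the details.

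Next, we construct the scores. Both of the following results are proved in Appendix B.3.

**Proposition 4.6.** The scores of Algorithm 1 are admissible and sum to at most $24q^2$, provided that the sketches are valid.

**Proposition 4.7.** The scores of Algorithm 2 are admissible and sum to $O(q)$ with probability $1-n^2e^{-\Omega(N)}$, provided that the sketches are valid.

Finally, Appendix B.4 combines these propositions, and Appendix B.5 proves the lower bounds.

## 5 Application to Online LRR

Save the $O(pd)$ state of OLRSC at the beginning of its last epoch. Replaying the epoch from that state reproduces the same rows of $U$ and $V$, so each replay is a pass over the codes. Theorem 4.3 therefore applies, with $q=2d$, to the graph (1.1) of exactly the matrix that OLRSC returns. One more replay embeds every sample by (2.1).

For constant $\varepsilon$ and $d\le p$, the third algorithm of Theorem 4.3 computes this embedding in $\tilde O(pd)$ memory. We use no convergence property of the solver, so the same results apply to any method that produces low-rank factors.

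The first pass of Algorithm 1 serves only to estimate degrees. Suppose these are known in advance within a factor $\kappa$, up to a common scale. Then this pass can be omitted if the scores and deletion thresholds are multiplied by $\kappa$.

For example, suppose all rows of $U$ and $V$ have norm at most $1$, and $U^\top U,V^\top V\succeq(n/\kappa)I$. Then $\|Vu\|_1\ge\|Vu\|^2/\|u\|\ge n\|u\|/\kappa$, and likewise for $U$. Hence $w_i$ lies between $1/\kappa$ and $1$ times $n(\|u_i\|+\|v_i\|)$. In this case one pass and $\tilde O(\kappa d^2/\varepsilon^2)$ landmarks suffice.

## 6 Conclusion

We showed that the graph of an arbitrary rank-$d$ representation is captured to relative error by about $d/\varepsilon^2$ of its vertices, and that this number is nearly optimal. The vertices can be found in a stream, which removes the quadratic memory cost of the spectral stage of LRR.

Our guarantees compare with exact spectral clustering of the same $X$; they do not concern the quality of $X$. The one-pass lower bound uses codes of exponential dynamic range. We leave open whether two passes suffice when only $\tilde O(d/\varepsilon^2)$ codes are stored.

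## A Proof Preliminaries

Let $Y\in\mathbb R^{n\times k}$. Omit its zero rows and restrict to its row span. By Lewis's theorem [11], after a linear change of coordinates,

$$\sum_iy_iy_i^\top/\|y_i\|=I.$$

The numbers $\omega_i=\|y_i\|$ are the *Lewis weights*, and they sum to at most $k$. Since $\|x\|^2=\sum_i\langle y_i,x\rangle^2/\omega_i\le\|x\|\|Yx\|_1$, we have $|\langle y_i,x\rangle|\le\omega_i\|Yx\|_1$. Thus $s_i\le\omega_i$, and the numbers $a_i$ satisfy (A1).

The next lemma is a version of the sampling theorem of [19, 2]. We include a proof for our sampling model.

**Lemma A.1.** Sample at rate $K$ with scores $\sigma_i\ge\omega_i$, and let $2+\log k\le\ell\le K$. With probability at least $1-e^{-\ell}$,

$$\sum_ic_i|\langle y_i,x\rangle|=\big(1\pm O(\sqrt{\ell/K})\big)\|Yx\|_1\quad\text{for all }x.$$

*Proof.* Let $\zeta=\sum_{i:\pi_i<1}\eta_ic_iy_i$, with independent signs $\eta_i$. By symmetrization and contraction [10], the $L_\ell$ norm of the largest relative error is at most four times that of $\sup_{\|Yx\|_1\le1}|\langle\zeta,x\rangle|$.

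Put $\bar y_j=y_j/\omega_j$. If $\|Yx\|_1\le1$, Hölder's inequality gives

$$|\langle\zeta,x\rangle|^\ell=\Big|\sum_j\langle y_j,x\rangle\langle\zeta,\bar y_j\rangle\Big|^\ell\le\sum_j\omega_j|\langle\zeta,\bar y_j\rangle|^\ell .$$

Each $\langle\zeta,\bar y_j\rangle$ is a sum of independent centered terms bounded by $1/K$, with total variance at most $1/K$. By Bernstein's inequality its $L_\ell$ norm is $O(\sqrt{\ell/K})$. Since $k^{1/\ell}\le e$, Markov's inequality completes the proof. ∎

Sketches follow by merge-and-reduce. Arrange blocks of rows in a binary tree and apply Lemma A.1 at each merge, with $\ell=O(\log(nk))$ and error a small multiple of $1/\log n$. The Lewis weights are computed within a constant factor by the iteration of [2]. At any time, $O(\log n)$ blocks of $O(k\log^3(nk))$ rows are held. Their union, rescaled by a constant, is a sketch of the prefix. The failure probability is any desired inverse polynomial.

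**Lemma A.2 (Intrinsic Bernstein inequality).** Let $Z_i$ be independent centered random matrices with $\|Z_i\|\le L_0$. Suppose that $\sum_i\mathbb EZ_iZ_i^\top$ and $\sum_i\mathbb EZ_i^\top Z_i$ have norm at most $v$ and trace at most $Dv$. For $\ell\ge1$,

$$\Pr\Big(\Big\|\sum_iZ_i\Big\|>2\sqrt{v\ell}+2L_0\ell\Big)\le4(2D+1)e^{-\ell}.$$

This follows from [20, Theorem 7.3.1], after a rank-one increase of one variance bound that makes its norm equal to $v$.

**Lemma A.3 (Decoupling [4]).** Let $c_1,\dots,c_n$ be independent, let $c'$ be an independent copy of $c$, and let $h_{ij}$ take values in a normed space. For an absolute constant $\alpha$ and all $t>0$,

$$\Pr\Big(\Big\|\sum_{i\ne j}h_{ij}(c_i,c_j)\Big\|\ge t\Big)\le\alpha\Pr\Big(\alpha\Big\|\sum_{i\ne j}h_{ij}(c_i,c_j')\Big\|\ge t\Big).$$

## B Proof Details

In B.1 and B.2 we work under the hypotheses of Proposition 4.5. We write $a\approx b$ for $a=(1\pm O(\varepsilon))b$. In matrix identities, $O(\varepsilon)$ denotes a matrix of that norm.

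An event is *likely* if it fails with probability at most $(T/\varepsilon)^{O(1)}e^{-\ell}$. For large $\alpha_0$, this is at most $e^{-\ell/2}$. By Chernoff's bound, $|S|\le2KT$ is likely.

### B.1 Proof of Concentration

Put $C=\mathrm{diag}(c)$, $B=C^{1/2}$ and $\delta_i=c_i-1$. Then

$$\mathbb E\delta_i=0,\qquad \sigma_i|\delta_i|\le1/K,\qquad \sigma_i\mathbb E\delta_i^2\le1/K.$$

Suppose that fixed matrices $M_i\succeq0$ satisfy $\|M_i\|\le a\sigma_i$, $\sum_iM_i\preceq bI$ and $\sum_i\mathrm{Tr}\,M_i\le(T/\varepsilon)^{O(1)}b$. Lemma A.2, with $L_0=a/K$ and $v=ab/K$, shows that it is likely that

$$\Big\|\sum_i\delta_iM_i\Big\|\le2\varepsilon\sqrt{ab}+2\varepsilon^2a. \tag{B.1}$$

Let $e_i$ denote the coordinate vectors. Condition (A1) gives

$$A_{ii}\le\sigma_i,\qquad\|Ae_i\|^2=\sum_j\frac{W_{ij}^2}{w_iw_j}\le\sigma_i. \tag{B.2}$$

The same bound with $a_i$ in place of $\sigma_i$ gives $\|A\|_F^2\le q$. Hence $\dim H\le4q$.

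**Lemma B.1.** For an absolute constant $\alpha_1\ge1$, the following are likely.

- **(E1)** $\hat w_i\approx w_i$ for all $i$.
- **(E2)** $\pm A(C-I)A\preceq\alpha_1(\varepsilon/t)(A^2+t^2I)$ for all $t\ge\varepsilon$.

*Proof.* If $\sigma_i\ge a_i$ for all $i$, apply Lemma A.1 to each $U_b$ to obtain (E1). Otherwise, (A1) shows that $\sum_i\delta_iW_{ij}/w_j$ has terms and total variance bounded by $1/K$. Bernstein's inequality at failure probability $e^{-2\ell}$ and a union bound over $j$ give (E1).

For fixed $t\ge\varepsilon$, apply (B.1) to $M_i=z_iz_i^\top$, where $z_i=(A^2+t^2I)^{-1/2}Ae_i$. By (B.2), we may take $a=t^{-2}$ and $b=1$, and the total trace is at most $T/\varepsilon^2$. The resulting bound is $O(\varepsilon/t)$.

Take a union bound over the values $t=2^j\varepsilon\le2$. Intermediate values lose a factor of two. Larger values follow from $\|A\|\le1$. ∎

Set $\theta=4\alpha_1\varepsilon$. Let $\Pi$ project onto the eigenvectors of $A$ whose eigenvalues exceed $\theta$ in absolute value. Write $A_1=\Pi A$ and $A_0=A-A_1$. Taking $t=\theta$ in (E2) gives

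$$\tfrac12\Pi\preceq Q:=\Pi C\Pi\preceq\tfrac32\Pi,\qquad\|BA_0\|\le2\theta. \tag{B.3}$$

**Lemma B.2.** It is likely that

- **(E3)** $\|BA_0B\|=O(\varepsilon)$.

*Proof.* Let $c'$ be an independent copy of $c$, and mark its associated quantities with primes. Condition on a value of $c'$ satisfying (E1) and (E2). Then

$$\|B'Ae_i\|^2\le\sigma_i\hat w_i'/w_i\le2\sigma_i,\qquad\|B'\Pi Ae_i\|^2\le\tfrac32\sigma_i .$$

Thus $z_i=B'A_0e_i$ satisfies $\|z_i\|^2\le7\sigma_i$. Also $\sum_iz_iz_i^\top\preceq4\theta^2I$ by (B.3). By (B.1), it is likely that

$$\|BA_0B'\|^2=\Big\|\sum_ic_iz_iz_i^\top\Big\|=O(\varepsilon^2).$$

Removing the diagonal at most doubles a spectral norm. Lemma A.3 therefore bounds the off-diagonal part of $BA_0B$ by $O(\varepsilon)$.

For the diagonal, $|(A_0)_{ii}|\le\theta$. By (B.2), we also have $|(A_0)_{ii}|\le A_{ii}+(A^2)_{ii}/\theta\le\sigma_i(1+1/\theta)$. Hence

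$$c_i|(A_0)_{ii}|\le\theta+(1+1/\theta)/K=O(\varepsilon).\qquad∎$$

**Lemma B.3.** Put $\rho_i(f)=\sum_j\delta_jW_{ij}(f_i-f_j)$. It is likely that, for all $f\in H$,

- **(E4)** $\mathcal E_G(f)\approx\mathcal E(f)$,
- **(E5)** $\sum_i(1+c_i)\rho_i(f)^2/w_i\le O(\varepsilon^2)\,\mathcal E(f)$.

*Proof.* Let $\Phi^*$ have columns $f/\sqrt\lambda$, where $f$ runs over $\|\cdot\|_w$-orthonormal eigenvectors of $I-P$ with $0<\lambda<1/2$. It has $r\le4q$ columns. Every $f\in H$ equals $f_0+\Phi^*z$, with $Lf_0=0$ and $\|z\|^2=\mathcal E(f)$. The vector $f_0$ is constant across edges.

Define

$$\psi_{ij}=\sqrt{W_{ij}}\,(\phi_i^*-\phi_j^*),\qquad\Omega_{ij}=\psi_{ij}\psi_{ij}^\top,\qquad\Omega_i=\sum_j\Omega_{ij}.$$

Then $\Omega_{ii}=0$, $\Omega_{ij}=\Omega_{ji}$ and $\sum_i\Omega_i=2I$. Conditions (A2) and (A3) say that $\|\Omega_i\|\le\sigma_i$ and $\|\Omega_{ij}\|\le\sigma_i\sigma_j$. These matrices have order $r\le4T$, so the trace condition of (B.1) is automatic below.

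*Exceptional rows.* Let $c'$ be an independent copy of $c$, and put $\Omega_i'=\sum_jc_j'\Omega_{ij}$. Call $i$ *bad* if $\|\Omega_i'\|>2\sigma_i$, and *good* otherwise. By (B.1) with $a=b=\sigma_i$, each fixed $i$ is likely to be good.

Since badness is independent of $c$, Markov's inequality shows that $\sum_{i\text{ bad}}(1+c_i)\sigma_i\le\varepsilon^2/T$ is likely. The scalar case of (B.1) shows that $\sum_jc_j'\sigma_j\le2T$ is likely, and then $\|\Omega_i'\|\le2T\sigma_i$ for all $i$. Together these give

$$\sum_{i\text{ bad}}(1+c_i)\|\Omega_i+\Omega_i'\|\le3\varepsilon^2. \tag{B.4}$$

*Proof of (E4).* We must show that $\sum_{i\ne j}(c_ic_j-1)\Omega_{ij}=O(\varepsilon)$. Its decoupled version is

$$\sum_j\delta_j'\Omega_j+\sum_i\delta_i\Omega_i' .$$

The first sum is likely $O(\varepsilon)$ by (B.1). In that case $\sum_i\Omega_i'=\sum_jc_j'\Omega_j\preceq3I$. Conditionally on $c'$, (B.1) bounds the contribution of good rows to the second sum by $O(\varepsilon)$. The bad rows are covered by (B.4). Lemma A.3 gives (E4).

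*Proof of (E5).* Let $Y_j\in\mathbb R^{n\times r}$ have $i$-th row $\sqrt{W_{ij}/w_i}\,\psi_{ij}^\top$, and put $Y=\sum_j\delta_jY_j$. Then $(Yz)_i=\rho_i(f)/\sqrt{w_i}$. We need $\|Y\|=O(\varepsilon)$ and $\|BY\|=O(\varepsilon)$.

Condition (A1) and the Cauchy–Schwarz inequality give, respectively,

$$Y_j^\top Y_j\preceq\sigma_j\Omega_j,\qquad\|Y_j^\top x\|^2\le\sigma_j\sum_ix_i^2W_{ij}/w_i .$$

Thus $\|\delta_jY_j\|\le1/K$. Both variance matrices have norm at most $2/K$ and trace at most $2r/K$. By Lemma A.2, $\|Y\|=O(\varepsilon)$ is likely.

The $j$-th row of $Y_j$ is zero. Hence Lemma A.3 reduces the bound on $BY$ to a bound on $BY'$. Let $y_i'$ be the rows of $Y'$. Using $|\delta_j'|\le1+c_j'$ and (E1) for $c'$,

$$\langle y_i',z\rangle^2\le\Big(\sum_j\frac{|\delta_j'|W_{ij}}{w_i}\Big)\Big(\sum_j|\delta_j'|\langle\psi_{ij},z\rangle^2\Big)\le3z^\top(\Omega_i+\Omega_i')z .$$

By (B.4), the bad rows contribute $O(\varepsilon^2)$ to $\sum_ic_iy_i'y_i'^\top$. The good rows satisfy $\|y_i'\|^2\le9\sigma_i$, and $\sum_iy_i'y_i'^\top\preceq O(\varepsilon^2)I$. Conditionally on $c'$, (B.1) with $a=9$ and $b=O(\varepsilon^2)$ bounds their contribution by $O(\varepsilon^2)$ as well. ∎

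### B.2 Proof of the Coreset Properties

Assume (E1)–(E5). The rest of the proof of Proposition 4.5 is deterministic. Property (C1) is (E1).

Define

$$\langle f,g\rangle_c=\sum_ic_iw_if_ig_i,\qquad\|f\|_*^2=\|f\|_w^2+\|f\|_c^2 .$$

By (E1), $\|f\|_c\approx\|f\|_G$. Let $\Gamma=(\Delta\hat\Delta^{-1})^{1/2}=I+O(\varepsilon)$. The matrix $\hat A=\Gamma BAB\Gamma$ is the normalized adjacency matrix of $G$, padded with zeros. It has the same spectrum as $\hat P$, and $\|\hat A\|\le1$. By (E3),

$$\hat A=BA_1B+O(\varepsilon). \tag{B.5}$$

**Step 1: additive error.** We claim that $|\hat\lambda_k-\lambda_k|=O(\varepsilon)$ for all $k$. By Weyl's inequality and (B.5), it suffices to compare $BA_1B$ with $A_1$.

Work on the range of $\Pi$. The nonzero eigenvalues of $BA_1B$ are those of $Q^{1/2}A_1Q^{1/2}$, which has the same inertia as $A_1$. For $t\ge\theta$, let $\nu(t)$ count its eigenvalues in $(0,t)$. By congruence, $\nu(t)$ is the number of negative eigenvalues of $Q-tA_1^{-1}$. By (E2), this matrix lies between $h_-(A_1)$ and $h_+(A_1)$, where

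$$h_\pm(\mu)=1-\frac t\mu\pm\frac{\theta}{4t}\Big(1+\frac{t^2}{\mu^2}\Big).$$

For $t,|\mu|\ge\theta$, we have

$$|\mu|\cdot\frac{\theta}{4t}\Big(1+\frac{t^2}{\mu^2}\Big)=\frac\theta4\Big(\frac{|\mu|}t+\frac t{|\mu|}\Big)\le\frac\theta2+\frac{|\mu-t|}4 .$$

So both $h_\pm(\mu)$ have the sign of $1-t/\mu$ whenever $|\mu-t|\ge\theta$. Therefore $\nu(t)$ lies between the numbers of eigenvalues of $A_1$ in $(0,t-\theta]$ and in $(0,t+\theta)$. It follows that corresponding positive eigenvalues differ by at most $2\theta$. The same argument for $-A_1$ handles the negative ones.

**Step 2: relative error.** Taking $t=1$ in (E2) gives

$$\|f\|_c\approx\|f\|_w\qquad(f\in H). \tag{B.6}$$

Every function $g$ on $S$ therefore has a unique decomposition $g=f+h$ on $S$, with $f\in H$ and $h\perp_cH$. We write $g^\perp=h$.

We first show that

$$\mathcal E_G(h)\ge\big(\tfrac12-O(\varepsilon)\big)\|h\|_c^2. \tag{B.7}$$

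Let $y=B\Delta^{1/2}h$. Then $\|y\|=\|h\|_c$ and $\mathcal E_G(h)=\|h\|_G^2-y^\top BABy$. Moreover, $By$ is orthogonal to all eigenvectors of $A$ with eigenvalue above $1/2$.

Let $A_+$ be the part of $A$ with eigenvalues in $(\theta,1/2]$. Dropping the eigenvalues below $-\theta$ and using (E3),

$$y^\top BABy\le\big(\|BA_+B\|+O(\varepsilon)\big)\|y\|^2.$$

By (E2) with $t=1$,

$$\|BA_+B\|=\|A_+^{1/2}CA_+^{1/2}\|\le\max_{\theta\le\mu\le1/2}\Big[\Big(1+\frac\theta4\Big)\mu+\frac\theta{4\mu}\Big]\le\frac12+O(\varepsilon).$$

The last step holds because the function is convex and so is maximized at an endpoint. This proves (B.7).

Next, the bilinear form of $\mathcal E_G$ satisfies

$$\mathcal E_G(f,h)=\langle h,(I-P)f\rangle_c+\sum_ic_ih_i\rho_i(f).$$

The first term vanishes because $(I-P)f\in H$. By (E5),

$$|\mathcal E_G(f,h)|\le O(\varepsilon)\sqrt{\mathcal E(f)}\,\|h\|_c. \tag{B.8}$$

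Combining (E4) with (B.6)–(B.8),

$$\mathcal E_G(g)\approx\mathcal E(f)+\mathcal E_G(h),\qquad\|g\|_G^2\approx\|f\|_w^2+\|h\|_c^2. \tag{B.9}$$

The forms on the right are block diagonal. Their generalized eigenvalues consist of all $\lambda_k<1/2$, together with numbers that are at least $1/2-O(\varepsilon)$. By the min–max principle, $\hat\lambda_k\approx\lambda_k$ whenever $\lambda_k\le1/3$. Step 1 covers the other $k$. This proves (C2).

**Step 3: eigenvectors.** For $f\in H$,

$$((P-\hat P)f)_i=\Big(\frac{w_i}{\hat w_i}-1\Big)((I-P)f)_i+\frac{\rho_i(f)}{\hat w_i}.$$

Since $\|(I-P)f\|_w^2\le\mathcal E(f)$, the estimates (E1), (E5) and (B.6) give the first bound below. The second follows from (E1) and Jensen's inequality $(\hat Ph)_i^2\le\sum_j\hat P_{ij}h_j^2$.

$$\|(\hat P-P)f\|_*\le O(\varepsilon)\sqrt{\mathcal E(f)}\quad(f\in H),\qquad\|\hat Ph\|_*\le2\|h\|_c\quad(h\in\mathbb R^n). \tag{B.10}$$

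We now use an argument of Davis–Kahan type [3] in the energy norm. Let

$$\gamma=\sup\{\|F^\perp\|_c:F\in\mathcal F,\ \mathcal E_G(F)\le1\}.$$

This is finite by (B.7) and (B.9). Take such an $F$, and put $h=F^\perp$ and $F'=(I-\hat P)F$. Then $F'\in\mathcal F$, $\mathcal E_G(F')\le1/16$ and $\|F'\|_G\le1/2$. Hence

$$\mathcal E_G(F,h)=\langle F',h\rangle_G\le\langle F',h\rangle_c+O(\varepsilon)\|h\|_c\le\big(\gamma/4+O(\varepsilon)\big)\|h\|_c .$$

On the other hand, (B.7)–(B.9) give

$$\mathcal E_G(F,h)\ge\big(\tfrac12-O(\varepsilon)\big)\|h\|_c^2-O(\varepsilon)\|h\|_c .$$

Dividing by $\|h\|_c$ and taking the supremum shows that $\gamma=O(\varepsilon)$.

Any $F\in\mathcal F$ equals $\hat PF''$ for some $F''\in\mathcal F$ with $\mathcal E_G(F'')\le2\mathcal E_G(F)$. Decompose $F''=f''+h''$ on $S$ as in Step 2. Since $\hat P$ reads only coordinates in $S$,

$$F=Pf''+(\hat P-P)f''+\hat Ph''$$

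holds on all of $[n]$. By (B.9), (B.10) and $\gamma=O(\varepsilon)$,

$$F=f+e,\qquad f\in H,\qquad\|e\|_*\le O(\varepsilon)\sqrt{\mathcal E_G(F)}. \tag{B.11}$$

We have $\mathcal E(e)\le2\|e\|_w^2$, $\mathcal E_G(e)\le2\|e\|_G^2$ and $\mathcal E_G(F)\le\|F\|_G^2$. Thus (E4), (B.6) and the triangle inequality give (C3).

**Step 4: splitting an arbitrary vector.** Write $x\in\mathbb R^n$ as $x=F+h$, where $F\in\mathcal F$ and $h$ is orthogonal to $\mathcal F$ in the inner product with weights $\hat w$. We claim that

$$\mathcal E(h)\ge\tfrac19\|h\|_w^2,\qquad\mathcal E(x)\approx\mathcal E(F)+\mathcal E(h). \tag{B.12}$$

Let $H'\subseteq H$ be the span of the eigenvectors with $\lambda\le1/8$. Let $\Pi_G$ project functions on $S$ onto the eigenvectors of $G$ with $\hat\lambda>1/4$. Let $\zeta$ be the largest value of $\|\Pi_Gf\|_G$ over $f\in H'$ with $\|f\|_w=1$. For such $f$, (B.10) gives

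$$\tfrac14\|\Pi_Gf\|_G\le\|\Pi_G(I-\hat P)f\|_G\le\|\Pi_G(I-P)f\|_G+O(\varepsilon)\le\zeta/8+O(\varepsilon).$$

Hence $\zeta=O(\varepsilon)$. Applying this to $P^{-1}f\in H'$, we find $F_1\in\mathcal F$ with $\|P^{-1}f-F_1\|_c=O(\varepsilon)$. Then (B.10) yields $\|f-\hat PF_1\|_w=O(\varepsilon)$, and $\hat PF_1\in\mathcal F$.

By (E1), it follows that $|\langle h,f\rangle_w|\le O(\varepsilon)\|h\|_w$ for every unit $f\in H'$. Thus $\mathcal E(h)\ge\frac18(1-O(\varepsilon^2))\|h\|_w^2$, which is the first claim.

For the second claim, write

$$\mathcal E(F,h)=\langle(I-\hat P)F,h\rangle_w+\langle(\hat P-P)F,h\rangle_w .$$

The vector $(I-\hat P)F$ lies in $\mathcal F$, and by (C3) its norm is $O(\sqrt{\mathcal E(F)})$. By orthogonality and (E1), the first term is at most $O(\varepsilon)\sqrt{\mathcal E(F)}\|h\|_w$ in absolute value. The second obeys the same bound by (B.10) and (B.11). Together with the first claim, this proves (B.12).

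By (C2), $\Phi_c$ has at most $\dim H\le4q$ columns. By (C3), $\mathcal E(\Phi_cz)\approx\|z\|^2$, and extended eigenvectors with $\hat\lambda=0$ lie in $\ker L$. Hence (B.12) gives (2.2), and $\Phi_c$ is an $O(1)$-guide.

**Step 5: the whole Laplacian.** Let $\chi(\mu)=1/\mu$ for $|\mu|\ge\varepsilon$, and $\chi(\mu)=0$ otherwise. Put

$$J=WB\hat\Delta^{-1/2},\qquad\hat W=J\chi(\hat A)J^\top,\qquad R=Q^{-1}\Pi B,$$

where $Q$ is inverted on the range of $\Pi$. Then $\|R\|\le\sqrt2$ and $RB\Pi=\Pi$. By (B.3) and (B.5),

$$\Delta^{-1/2}J=AB\Gamma=R\hat A+O(\varepsilon),\qquad R\hat AR^\top=A+O(\varepsilon).$$

Also $\|\chi(\hat A)\|\le1/\varepsilon$, $\|\hat A\chi(\hat A)\|\le1$ and $\|\hat A\chi(\hat A)\hat A-\hat A\|\le\varepsilon$. Expanding the product gives

$$\Delta^{-1/2}\hat W\Delta^{-1/2}=A+O(\varepsilon).$$

With $x=F+h$ as in Step 4, define

$$\hat{\mathcal E}(x)=\mathcal E_G(F)+h^\top(\hat\Delta-\hat W)h .$$

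The second term differs from $\mathcal E(h)$ by $O(\varepsilon)\|h\|_w^2$. By (C3) and (B.12), $\hat{\mathcal E}(x)\approx\mathcal E(x)$.

It remains to check the form of $\hat{\mathcal E}$. By (2.1), $F=\hat\Delta^{-1}W_{\cdot S}z$ for some $z$ in a subspace determined by the landmarks. The normal equations give $z$ as a linear function of $W_{S\cdot}x$, with coefficients determined by $W_{S\cdot}\hat\Delta^{-1}W_{\cdot S}$. The same is then true of $W_{S\cdot}h$. Finally, $h^\top\hat\Delta h=x^\top\hat\Delta x-F^\top\hat\Delta F$.

So $x^\top\hat\Delta x-\hat{\mathcal E}(x)$ is a computable quadratic form in $W_{S\cdot}x$. This proves (C4) and completes the proof of Proposition 4.5. ∎

### B.3 Proof of Admissibility

**Proof of Proposition 4.6.** Let $s_i$ be the sensitivities of the rows $x_i\otimes x_i/w_i$. By (3.1), $s_i\le2\hat s(y_i)$. Also $\sum_i\hat s(y_i)\le2q^2$. It therefore suffices to show that the scores $6s_i$ are admissible.

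For fixed $j$ and $k$, the product $W_{ij}W_{ik}$ is a sum of terms $|\langle x_i\otimes x_i,z\rangle|$, with $z$ independent of $i$. Hence

$$\frac{W_{ij}W_{ik}}{w_i}\le s_i\sum_l\frac{W_{lj}W_{lk}}{w_l}. \tag{B.13}$$

Summing over $k$ gives $W_{ij}\le s_iw_j$, which is (A1).

Conditions (A2) and (A3) are trivial when $\mathcal E(f)=0$. So let $f\in H$ have $\mathcal E(f)=1$. Put

$$\mathrm{Var}_i=\sum_jW_{ij}(f_j-(Pf)_i)^2=\frac1{2w_i}\sum_{j,k}W_{ij}W_{ik}(f_j-f_k)^2 .$$

Since $\mathrm{Var}_l\le\sum_jW_{lj}(f_j-f_l)^2$, we have $\sum_l\mathrm{Var}_l\le2$. By (B.13), $\mathrm{Var}_i\le2s_i$.

Next, $(I-P)f=Pg$ for some $g\in H$ with $\|g\|_w^2\le2$, because $\lambda^2/(1-\lambda)^2\le2\lambda$ for $\lambda\le1/2$. By Jensen's inequality,

$$w_i(f_i-(Pf)_i)^2\le\sum_jW_{ij}g_j^2\le2s_i. \tag{B.14}$$

Adding the two bounds gives $\sum_jW_{ij}(f_i-f_j)^2\le4s_i$, which is (A2).

Finally, Jensen's inequality and (B.13) give

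$$\begin{aligned}W_{ij}(f_j-(Pf)_i)^2&\le s_i\sum_{l,k}\frac{W_{lj}W_{lk}}{w_l}(f_j-f_k)^2\\&\le2s_i\Big[\sum_lW_{lj}(f_j-f_l)^2+\sum_l\frac{W_{lj}}{w_l}\sum_kW_{lk}(f_l-f_k)^2\Big]\\&\le2s_i(4s_j+2s_j).\end{aligned}$$

By (B.14) and $W_{ij}\le s_jw_i$, we also have $W_{ij}(f_i-(Pf)_i)^2\le2s_is_j$. Thus $W_{ij}(f_i-f_j)^2\le28s_is_j$, which gives (A3). ∎

**Proof of Proposition 4.7.** For a uniform sign vector $g$, Khintchine's inequality gives $\mathbb E|\langle x,g\rangle|\ge\|x\|/\sqrt3$. This variable is subgaussian at scale $\|x\|$. So with probability $1-n^2e^{-\Omega(N)}$,

$$\|\phi_i-\phi_j\|\le\frac4N\sum_\nu|\langle\phi_i-\phi_j,g^\nu\rangle|\qquad\text{for all }i,j.$$

Let $w^\nu_i$ be the degrees of $W^\nu$. Let $\bar a_i$ and $\tau_i$ be the averages over $\nu$ of $\hat a_i^\nu$ and $w_i^\nu$. By (3.1) and (3.2), $W^\nu_{ij}\le\hat a_i^\nu w_j^\nu$ and $\sum_i\bar a_i\le6q$. Moreover, $\sum_iw_i^\nu=2\mathcal E(\Phi g^\nu)=O(q)$. So the scores sum to $O(q)$.

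The last display implies

$$W_{ij}\|\phi_i-\phi_j\|^2\le16\Big(\frac1N\sum_\nu\sqrt{W_{ij}^\nu}\Big)^2 .$$

Two applications of the Cauchy–Schwarz inequality now give

$$W_{ij}\|\phi_i-\phi_j\|^2\le16\,\bar a_i\tau_j,\qquad\sum_jW_{ij}\|\phi_i-\phi_j\|^2\le16\,\tau_i. \tag{B.15}$$

Let $f\in H$ have $\mathcal E(f)=1$. Write $f=Px$ with $x\in H$ and $\mathcal E(x)\le4$, and decompose $x$ as in (2.2). Then

$$f=x_0+\Phi z+e,\qquad e=Ph-(I-P)\Phi z,$$

where $\|z\|$, $\|h\|_w$ and $\|e\|_w$ are $O(1)$. By Jensen's inequality, (3.1) and (B.15),

$$w_ie_i^2\le2\sum_jW_{ij}h_j^2+2\sum_jW_{ij}\langle\phi_i-\phi_j,z\rangle^2=O(\hat a_i+\tau_i).$$

By (3.1) again,

$$\sum_jW_{ij}(e_i-e_j)^2\le2w_ie_i^2+2\hat a_i\|e\|_w^2,\qquad W_{ij}(e_i-e_j)^2\le2\hat a_jw_ie_i^2+2\hat a_iw_je_j^2 .$$

These bounds control the contribution of $e$ to (A2) and (A3). The contribution of $\Phi z$ is controlled by (B.15), and $x_0$ contributes nothing. Since $\sigma_i\ge\frac\alpha2(\hat a_i+\bar a_i+\tau_i)$, conditions (A1)–(A3) hold for a large enough constant $\alpha$. ∎

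### B.4 Proof of the Upper Bounds

**Proof of Theorem 4.1.** The matrix $\Phi^*$ from Lemma B.3 is a $4$-guide. Apply Proposition 4.7 to it, using each full matrix as its own sketch, and add $a_i$ to the resulting scores. The new scores are admissible and sum to $O(q)$. Proposition 4.5 now applies with $\ell=O(\log(q/\varepsilon))$. Rescaling $\varepsilon$ by a constant finishes the proof. ∎

**Proof of Corollary 4.2.** By (C2), the first $k$ extended eigenvectors lie in $\mathcal F$. By (C2), (C3) and the min–max principle, the $j$-th Ritz value on their span is at most $(1+O(\varepsilon))\lambda_j$. Summing over $j$ gives the first claim.

Let $t_j\in[0,1]$ be the squared norm of the projection of the $j$-th exact unit eigenvector onto this span. Then $\sum_jt_j=k$, and the relaxed normalized cut is $\sum_jt_j\lambda_j$. Its excess over the minimum is at least

$$(\lambda_{k+1}-\lambda_k)\sum_{j>k}t_j=(\lambda_{k+1}-\lambda_k)\|\sin\Theta\|_F^2.\qquad∎$$

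**Proof of Theorem 4.3.** Take $\ell$, $N$ and the logarithmic parameters of the sketches to be large multiples of $\log(nqR/\varepsilon)$. All failure probabilities then sum to less than $0.1$.

*Part 1.* Run Algorithm 1 and condition on the sketches, which are independent of the $\xi_i$. Sensitivities decrease as rows arrive, so every intermediate estimate $\hat s(y_j)$ is at least half of the final one. Hence no sample with $\xi_j\le\pi_j$ is deleted. The output is therefore an independent sample at rate $K$, and Propositions 4.6 and 4.5 apply.

At each time, the expected number of stored samples is at most $48Kq^2$. Chernoff's bound and a union bound over time show that it is always $O(Kq^2)$. Each row of the second sketch is stored as a code and a weight.

*Part 2.* Run Part 1 with a small constant accuracy. By Proposition 4.5 this gives an $O(1)$-guide, whose rows can be computed by (2.1). Then run Algorithm 2, and apply Propositions 4.7 and 4.5.

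*Part 3.* Use two passes to obtain $\tilde w$ and $\sum_i\tilde w_i$. For $0<\gamma\le1$, define

$$W^{(\gamma)}=W+\gamma\,\frac{\tilde w\tilde w^\top}{\sum_i\tilde w_i}.$$

This is a connected affinity of width $q+1$, with degrees in $[w_i,2w_i]$. Its energy is

$$\mathcal E^{(\gamma)}(x)=\mathcal E(x)+\gamma\min_{t\in\mathbb R}\sum_i\tilde w_i(x_i-t)^2 .$$

Three facts follow.

- The empty matrix is an $O(1)$-guide for $W^{(1)}$.
- A $\beta$-guide for $W^{(\gamma)}$ is a $2\beta$-guide for $W^{(\gamma/2)}$, because $\mathcal E^{(\gamma/2)}\le\mathcal E^{(\gamma)}\le2\mathcal E^{(\gamma/2)}$.
- If $\gamma\le\lambda_*$, a $\beta$-guide for $W^{(\gamma)}$ is a $2\beta$-guide for $W$. Indeed, $\mathcal E\le\mathcal E^{(\gamma)}$ everywhere, and $\mathcal E^{(\gamma)}(x)\le2\mathcal E(x)$ for $x\perp_w\ker L$.

For $\gamma=1,\frac12,\frac14,\dots$, run Algorithm 2 on $W^{(\gamma)}$ with a small constant accuracy and the guide from the previous round. Each round produces a new guide with the absolute constant of Proposition 4.5, so constants do not accumulate. After a round with $\gamma\le\lambda_*$, run Algorithm 2 on $W$ with the desired accuracy.

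Each intermediate round holds $\tilde O(q)$ rows of length $O(q)$ and works with matrices of order $\tilde O(q)$. The final sample occupies $\tilde O(q^2/\varepsilon^2)$ numbers. ∎

### B.5 Proof of the Lower Bounds

**Proof of Theorem 4.4.** *Part 1.* Let $k=4h$, and let the rows of $U=V$ be all points of $\{\pm1\}^k$. The walk $P$ is convolution with a multiple of $f(x)=|\sum_ix_i|$. Its eigenvalues are the ratios of Fourier coefficients $\hat f(I)/\hat f(\emptyset)$, for $I\subseteq[k]$.

Let $z$ be the indicator of $\sum_ix_i=0$, and let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped. Since $k$ is even,

$$\sum_i\big(f(x^{\oplus i})-f(x)\big)=-2f(x)+2kz(x).$$

Taking Fourier coefficients gives $(1-|I|)\hat f(I)=k\hat z(I)$. For $|I|=2h$, the number $2^k\hat z(I)$ is the coefficient of $y^{2h}$ in $(1-y)^{2h}(1+y)^{2h}$. So $P$ has at least $\binom{4h}{2h}$ eigenvalues of absolute value

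$$\mu_h=\frac{\binom{2h}{h}}{(2h-1)\binom{4h}{2h}}=\Theta(4^{-h}/h).$$

Choose the largest $h$ with $\mu_h>2\varepsilon$. It exists because $\mu_1=1/3$. Then $h=O(\log(1/\varepsilon))$, $\mu_h=O(\varepsilon)$, and $\binom{4h}{2h}=\Omega(\varepsilon^{-2}h^{-5/2})$.

Place $\lfloor d/k\rfloor$ copies of this point set in orthogonal subspaces. The resulting walk has $\Omega(d\varepsilon^{-2}h^{-7/2})$ eigenvalues of absolute value above $2\varepsilon$. For each of them, (C2) forces the corresponding $\hat\lambda$ to differ from $1$. At most $|S|$ of the $\hat\lambda$'s do so.

The columns of $V$ are orthogonal and have equal norms. Hence $VV^\top$ is a multiple of the projection onto the row space of the data matrix $Z=V^\top$. That projection is the noiseless LRR solution [13].

*Part 2.* We reduce from the indexing problem. Alice holds $I\subseteq[N]$, and Bob must decide whether $k\in I$ from one message. This needs $\Omega(N)$ bits [9]. Take $N=n-4$ and $b=128$.

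For each $i\in I\cup\{0,N+1\}$, Alice streams the code $u=(b^i,b^{-i})$, $v=0$. She then sends the memory state. Bob appends two samples with $u=0$, one with $v=(b^{-k},0)$ and one with $v=(0,b^k)$. All nonzero entries are powers of two with $O(\log n)$-bit exponents.

The graph is bipartite. The degrees $w',w''$ of Bob's vertices satisfy $w'/b^{N+1-k}\in[1,2]$ and $w''/b^k\in[1,2]$. The two-step walk on these two vertices gives

$$1-(1-\lambda_2)^2=\eta\Big(\frac1{w'}+\frac1{w''}\Big),\qquad\eta=\sum_{i\in I\cup\{0,N+1\}}\frac1{b^{i-k}+b^{k-i}} .$$

Since $0\le\lambda_2\le1$, it follows that

$$\frac\eta4\le\frac{\lambda_2}{b^{k-N-1}+b^{-k}}\le\eta .$$

If $k\in I$, this ratio is at least $1/8$. Otherwise it is at most $2/127$. An estimate of $\lambda_2$ within a factor $2$ therefore tells Bob whether $k\in I$. ∎
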